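# REBA: A Sharp 1/log Law for Playback Buffers in Deterministic Stall-Free Video Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a playback buffer an online video delivery scheme needs in order to match, on every trace, an omniscient scheme with a buffer of $B$ segments and the same playback deadlines. Clients share a network, download in order without stalling, and learn a segment's representations when they request it. Utilities add over segments. Content, capacity and arrivals are arbitrary, except that sizes and rates are bounded and the lowest representation is always sustainable.

For deterministic schemes with buffer $R$ and long sessions, the minimax regret per segment is $(PC+o(1))/\ln(R/B)$. Here $P$ bounds the utility per bit, and $C$ is the capacity of the Poisson channel whose intensity range is the range of segment sizes. Accuracy $\varepsilon$ therefore costs a buffer exponential in $1/\varepsilon$. A distributed algorithm, REBA, attains the constant for any number of clients.

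If the video is known in advance, a deterministic scheme still needs a buffer exponential in $1/\sqrt\varepsilon$. A linear buffer suffices for continuous, strongly concave quality-rate tradeoffs. For randomized schemes on traces fixed in advance, a quasi-polynomial buffer suffices and a quadratic one is necessary.

## I. Introduction

A video client protects itself against an unknown future by downloading ahead. Joseph and de Veciana [1] showed how far this can go: their asynchronous algorithm NOVA asymptotically matches an omniscient scheme. Their result assumes stationary ergodic capacity and content, a fixed set of clients and a continuum of qualities. It controls only the long-run fraction of time spent rebuffering. Buffer limits, discrete representations and client arrivals are discussed in [1] without guarantees.

We study the question that remains when these idealizations are removed:

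> How much buffer does a scheme that never stalls need in order to make up, on every trace, for not knowing the future?

Lyapunov optimization suggests that a buffer of order $1/\varepsilon$ should give accuracy $\varepsilon$ [2]–[4]. We show that this fails, because of two features that [1] brought together. Quality-rate tradeoffs vary between segments, and segments are requested at the client's own pace.

A segment's quality is fixed when it is requested. A client that stores more must therefore decide earlier, so its feedback delay grows with its storage. As a result, each doubling of the buffer adds only a constant to the reciprocal of the regret.

### A. Main contributions

Let the online and omniscient buffers be $R$ and $B$, let sessions have at least $S$ segments, and put $K=\min(R,S)/B$. We prove the following in the model of Section II.

1. *A sharp law.* The minimax regret per segment of deterministic stall-free schemes is $(PC+o(1))/\ln K$ (Theorem 1). With an unlimited buffer and fixed $B$, the total regret over $S$ segments is still $(PC+o(1))S/\ln S$.
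2. *An algorithm attaining it.* REBA allows discrete representations, nonconvex capacity regions, arrivals and departures. Each client reports one number per slot.
3. *The role of curvature.* For continuous, strongly concave tradeoffs and long sessions, REBA has regret $O(1/K)$. The constant must be exponential in the inverse curvature (Theorem 2).
4. *Known video.* There is a video on which every deterministic scheme has worst-case regret $\Omega(1/\ln^2K)$ over long sessions, even if it is given the video in advance (Theorem 3).
5. *Randomization.* For long sessions fixed in advance, the minimax expected regret lies between $\Omega(K^{-1/2})$ and $\exp(-\Omega(\sqrt{\ln K}))$ (Theorem 4).

### B. Related work

BOLA [2] comes within $O(1/V)$ of optimal with a buffer of size $O(V)$ under stationary bandwidth. Neely [3] proved a tradeoff of this kind for queueing networks on arbitrary sample paths, against a benchmark with bounded lookahead. Liang and Modiano [5] added lower bounds and a benchmark with bounded backlog, which is the analogue of ours. Recent work on trading with storage [6] obtains logarithmic and polynomial regret for i.i.d. prices. In [3], [5] and [6], holding more stock does not force earlier decisions.

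The closest sample-path result for video is due to Bethanabhotla, Caire and Neely [4]. Their clients request one segment per slot, and the guarantee concerns requested quality. Playback must be postponed by the queueing delay, which grows with $V$, whereas our schemes must meet the benchmark's deadlines. Learn2Adapt [7] also allows adversarial bandwidth, but it competes with a fixed distribution over representations and enforces buffer constraints only on average.

We borrow several tools:

- The split into weighted allocation and priced adaptation is that of [1].
- Our rounding step, and the virtual prices of Section VI-D, are drift-plus-penalty updates [3].
- Inequality (5) is a "be the leader" argument [8], applied to a sliding window.
- Playing blocks as long as the feedback delay is a standard adversary for delayed prediction [9]. Here the scheme chooses its own delay.
- The use of a random time scale recalls [10].

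### C. Notation

Fix $0<f_{\min}<f_{\max}\le r_{\max}$ and $P>0$, and let $\theta=f_{\max}/f_{\min}$. Constants in $O(\cdot)$, and positive constants $c$ that may change between occurrences, depend only on these numbers.

On $[f_{\min},f_{\max}]$, let $h(x)$ be $x\ln x$ minus its chord. Thus $h\le0$, $h$ vanishes at both endpoints, $h''(x)=1/x$, and $|h'|\le\ln\theta$. Put

$$C=-\min h=f_{\min}\left(\frac{\theta^{\theta/(\theta-1)}}{e}-\frac{\theta\ln\theta}{\theta-1}\right).$$

This is the capacity, in nats, of the Poisson channel with intensity in $[f_{\min},f_{\max}]$ [11], [12]. The proofs do not use that fact.

### D. Organization of the paper

Sections II and III give the model and the benchmark. Section IV presents REBA and the main theorem, and Section V states the extensions. Section VI contains the proofs, and Section VII concludes.

## II. System model

Time is slotted, and a slot lasts as long as one segment. The session of client $i$ occupies $S_i$ consecutive slots and may start at any time. When discussing one client we usually drop $i$ and number its slots $1,\dots,S_i$. Segment $s$ is due at the end of slot $s$.

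**Assumptions QR.1–QR.2 (Quality-rate tradeoffs)**

- **QR.1** Segment $s$ is available in a nonempty compact set of sizes $\mathcal A_s\subset[f_{\min},f_{\max}]$, called its *ladder*, and has a continuous utility $u_s$. The smallest size $a_s$ is its *base* size.
- **QR.2** $0\le u_s(x)\le P(x-a_s)$ for $x\in\mathcal A_s$. In particular, utility is measured relative to the base representation.

**Assumptions C.1–C.2 (Allocation constraints)**

- **C.1** In slot $t$, the controller picks a vector of allocations from a nonempty compact set $\Omega_t$.
- **C.2** Every such vector gives between $a_s$ and $r_{\max}$ bits to a client that is in slot $s$ of its session.

Assumption C.2 plays the role of the minimum allocation in [1] and makes stall-free delivery possible. An *instance* is any finite collection of sessions, ladders, utilities and sets $\Omega_t$ satisfying these assumptions.

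Each client downloads its segments once and in order. When it has allocation left and no download in progress, it may *request* the next segment, which fixes that segment's size. A download may span several slots, and a slot may contain several downloads. Unused allocation is lost.

A scheme is *feasible with buffer $R$* if, on every instance, each segment $s$ is requested no earlier than slot $s-R$ and is complete by the end of slot $s$. It is *online* if it learns $\Omega_t$ in slot $t$, and learns $(\mathcal A_s,u_s)$ on making the request for $s$, just before choosing the size.

## III. Offline optimization formulation

Let $\mathrm{OPT}(B)$ be the largest total utility $\sum_{i,s}u_{i,s}(x_{i,s})$ that is feasible with buffer $B$ when the whole instance is known. The maximum is over both allocations and sizes. A scheme with total utility $U$ has *regret*

$$\frac{\mathrm{OPT}(B)-U}{\sum_iS_i}.$$

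Throughout, $B$, $R$ and $S$ are integers, all sessions have $S_i\ge S$, and

$$B\ge\theta,\qquad K=\min(R,S)/B\ge1.$$

Schemes may know these numbers and the constants of Section I-C. An unlimited buffer corresponds to $R\ge S$.

Additive utilities cover client weights, concave functions of quality, and penalties for deviating from a target quality. They do not cover the session-wide variance and fairness terms of [1], or its cost constraints.

Some such restriction is needed on arbitrary traces. Take mean quality minus four times its variance, with ample capacity. Let the first half of a video offer qualities $0$ and $1$, and let the second half offer only quality $0$, or only quality $1$. A scheme that picks $1$ on a fraction $a$ of the first half loses at least $a/2$ in one case and $(1-a)/2$ in the other, whatever its buffer.

## IV. An online algorithm for resource allocation and quality adaptation

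Like NOVA, Re-Encoded Buffer Adaptation (REBA) uses one price per client to drive both allocation and adaptation. NOVA and BOLA obtain this price from the duration of the buffered video. REBA instead computes how many bits the buffered segments would take if they were chosen again at price $p$. It picks the $p$ at which this total meets an exponentially decreasing target. Nothing is actually downloaded twice.

Let $g_s$ be the least concave majorant of $u_s$ on the convex hull of $\mathcal A_s$. The parameters are $\alpha>0$, $\beta,\gamma\ge0$, $\delta\in(0,1]$ and $H\le R$. We use two regimes:

- *General:* $\alpha=\beta$ and $\gamma>0$.
- *Curved:* $\beta=\gamma=0$, and every ladder is an interval on which $u_s+\alpha h$ is concave.

Define

$$\psi_s(p)=\max_x\,\{g_s(x)-\beta h(x)-px\},$$

and let $y_s(p)$ be the maximizer. It is unique by strict concavity, so $\psi_s'=-y_s$. Put

$$\bar P=P+\beta\ln\theta+\gamma f_{\max},\qquad T(p)=Hf_{\min}e^{-(1+\delta)p/\alpha}.$$

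We require that

$$T(\bar P)\ge(\theta+1)f_{\max}.\tag{1}$$

For a set $W$ of segments, let $X_W(p)=\sum_{s\in W}y_s(p)$. The *price* $p(W)$ is the least $p\in[0,\bar P]$ with $X_W(p)\ge T(p)$, or $\bar P$ if there is none.

---

**REBA**

**Initialization.** Each client starts with $W=\emptyset$ and $e_0=0$.

**ALLOCATE.** At the start of slot $t$, each client in session reports $\pi_{i,t}=p(W_i)$. The controller maximizes $\sum_i\pi_{i,t}r_i$ over $\Omega_t$.

**ADAPT.** Suppose a client has allocation left and no download in progress. If $p(W)=0$ or no segments remain, it discards the rest of the slot's allocation. Otherwise it requests the next segment $s$, adds $s$ to $W$, and sets $p_s^+=p(W)$. It chooses the smallest

$$x_s\in\arg\max_{x\in\mathcal A_s}\{u_s(x)-(p_s^++\gamma e_{s-1})x\},$$

and sets $e_s=e_{s-1}+x_s-y_s(p_s^+)$.

**RETIRE.** At the end of its slot $s$, the client removes $s$ from $W$. We write $p_s^-$ for the resulting price.

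---

**Theorem 1.**

(a) *Converse.* Every deterministic online scheme that is feasible with buffer $R$ has regret at least

$$\frac{PC}{\ln(4\theta^2K)}-\frac{2Pf_{\min}B}{S}$$

on some instance with one client, $S$ segments and two representations per segment.

(b) *Achievability.* Let $L=\ln K$ be sufficiently large, and take

$$\alpha=\beta=\frac{P}{L-5\ln L},\qquad\gamma=\frac{P}{f_{\max}L^2},\qquad\delta=\frac1L,\qquad H=\frac{KB}{L^2}.$$

Then REBA is feasible with buffer $R$, and on every instance its regret is at most

$$\frac{PC}{\ln K}+O\!\left(\frac{\ln\ln K}{\ln^2K}\right).$$

Since $B/S\le1/K$, the two bounds agree to first order. For long sessions, the least buffer with which a deterministic scheme can guarantee regret $\varepsilon$ is therefore

$$R=B\exp\big((PC+o(1))/\varepsilon\big).$$

The theorem is proved in Section VI. We first record some properties of REBA that hold in both regimes under (1).

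**Lemma 1.**

(a) If $p<p'$, then $0\le\ln\big(y_s(p)/y_s(p')\big)\le(p'-p)/\alpha$.

(b) The price $p(W)$ maximizes $\sum_{s\in W}\psi_s(p)+\int_0^pT$ over $[0,\bar P]$.

(c) If $p(W)>0$, then $|W|<H$. If $p(W)<\bar P$, then $|W|\ge\theta+1$.

(d) Adding or removing one segment changes $p(W)$ by at most

$$\sigma=\frac{2\alpha f_{\max}}{\delta\,T(\bar P)}.$$

*Proof.* (a) In both regimes $\varphi=g_s+(\alpha-\beta)h$ is concave, and $y_s(p)$ maximizes $\varphi(x)-\alpha h(x)-px$. By first-order optimality, it also maximizes $\varphi(x)-[p+\alpha h'(y_s(p))]x$.

A maximizer cannot increase when the price of $x$ strictly increases. Hence $y_s(p)\ge y_s(p')$. If this inequality is strict, the same principle gives

$$p+\alpha h'(y_s(p))\le p'+\alpha h'(y_s(p')).$$

The claim follows because $h'(x)-\ln x$ is constant.

(b) By (a), $X_W$ is continuous, and for $p<p'$,

$$\frac{X_W(p)}{T(p)}\le e^{-\delta(p'-p)/\alpha}\,\frac{X_W(p')}{T(p')}.\tag{2}$$

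So the derivative $T-X_W$ of the objective is positive below $p(W)$ and negative above it.

(c) If $p(W)>0$, then $|W|f_{\min}\le X_W(0)<Hf_{\min}$. If $p(W)<\bar P$, then $|W|f_{\max}\ge T(\bar P)$, and (1) applies.

(d) Let $p=p(W\cup\{s\})$ and $p'=p(W)$, so that $p\le p'$. If $p<p'$, then $X_W(p)\ge T(p)-f_{\max}$ and $X_W(p')\le T(p')$. By (2),

$$1-f_{\max}/T(\bar P)\le e^{-\delta(p'-p)/\alpha}.$$

Now use $-\ln(1-z)\le2z$ for $0\le z\le1/2$. ∎

**Lemma 2.** REBA is feasible with buffer $R$.

*Proof.* We first show that $\gamma e_s\ge P-\bar P$. This is trivial in the curved regime. In the general regime, $y_s(p_s^+)$ maximizes $g_s(x)-qx$ for some $q\ge p_s^+-\beta\ln\theta$, while $x_s$ maximizes $g_s(x)-(p_s^++\gamma e_{s-1})x$. Thus $\gamma e_{s-1}<-\beta\ln\theta$ implies $e_s\ge e_{s-1}$. The bound follows because $|e_s-e_{s-1}|\le f_{\max}$.

If $p_s^+=\bar P$, the size is therefore chosen at a price of at least $P$, and it is the base size by QR.2.

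Suppose inductively that all segments before $s$ are on time. If $s$ has not been requested before slot $s$, then $W$ is empty and $s$ is requested at the start of that slot. So $s$ is requested in some slot $t\le s$, after which $W=\{t,\dots,s\}$. There are two cases.

- If $x_s=a_s$, the allocation in slot $s$ suffices by C.2.
- Otherwise $p_s^+<\bar P$, so $s-t\ge\theta$ by Lemma 1(c). Slots $t+1,\dots,s$ then supply at least $\theta f_{\min}=f_{\max}$ bits.

Finally, the price was positive before the request, so $s-t<H\le R$. ∎

## V. Extensions

### A. Strongly concave quality-rate tradeoffs

Call an instance *$\kappa$-curved* if each ladder is an interval on which $u_s+\kappa h$ is concave.

The continuous tradeoffs of [1] give an example. Let size be a convex function of quality $q$, with derivative bounded above by $F$ and bounded away from zero. Let utility be $q-\eta(q-m)^2$, up to a constant, and discard the qualities beyond its peak. Then $u_s(x)+\eta x^2/F^2$ is concave, so we may take $\kappa=2\eta f_{\min}/F^2$.

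**Theorem 2.**

(a) On $\kappa$-curved instances, take $\alpha=\kappa$, $\beta=\gamma=0$, $\delta=1$ and $\theta(\theta+1)e^{2P/\kappa}\le H\le R$. Then REBA is feasible and has regret

$$O\big(\kappa e^{2P/\kappa}B/H+H/S\big).$$

(b) If $\kappa\ln\theta<P$, every feasible deterministic online scheme has, on some $\kappa$-curved instance, regret at least

$$C\left(\frac{P-\kappa\ln\theta}{\ln(4\theta^2K)}-\kappa\right)-\frac{2Pf_{\min}B}{S}.$$

For fixed $\kappa$ and long sessions, part (a) recovers the rate $O(1/K)$, on every trace and without stalls. Part (b) shows that this rate can set in only when $K$ is exponential in $1/\kappa$.

### B. Video known in advance

A client streaming stored video may be able to read all the ladders beforehand. This does not restore a polynomial tradeoff.

**Theorem 3.** Let $R\ge2B$. There is a periodic video, with two representations per segment, such that the following holds for all sufficiently large $S$. Every feasible deterministic online scheme, even one given this video in advance, has regret at least $c/\ln^2K$ on some single-client capacity trace.

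### C. Randomized schemes

Here the instance is fixed before the scheme draws its random bits. Feasibility is required for every outcome.

**Theorem 4.**

(a) For large $K$, some feasible randomized online scheme has expected regret $O(e^{-c\sqrt{\ln K}})$ on every instance.

(b) Given $B$ and $R$, for all sufficiently large $S$, every feasible randomized online scheme has expected regret at least $c/\sqrt K$ on some instance.

Randomization thus lowers the sufficient buffer from $Be^{\Theta(1/\varepsilon)}$ to $Be^{O(\ln^2(1/\varepsilon))}$. It cannot reach $O(B/\varepsilon)$.

## VI. Proof of optimality of REBA and of the extensions

### A. The regret of REBA

**Lemma 3.** In either regime, under (1), the regret of REBA is at most

$$\beta C+\frac{\gamma f_{\max}^2}{2}+2\sigma\big((B+2)f_{\max}+r_{\max}\big)+\frac{\bar Pr_{\max}(H+1)}{S}.$$

*Proof.* Fix a client. Let $r_t$ be its allocation under REBA, and let $r_t^*$ and $x_s^*$ be its allocation and sizes in an offline solution with buffer $B$. We bound both utilities in terms of prices, and then compare the prices.

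*Utilities.* Write $y_s=y_s(p_s^+)$. Maximizing $u_s$ minus a linear function gives the same value as maximizing $g_s$ minus that function. The choice of $x_s$ therefore gives

$$u_s(x_s)\ge\psi_s(p_s^+)+\beta h(y_s)+p_s^+x_s+\gamma e_{s-1}(e_s-e_{s-1}).$$

We have $h\ge-C$ and $2e_{s-1}(e_s-e_{s-1})=e_s^2-e_{s-1}^2-(e_s-e_{s-1})^2$. Hence

$$\sum_su_s(x_s)\ge\sum_s\big[\psi_s(p_s^+)+p_s^+x_s\big]-S_i\big(\beta C+\gamma f_{\max}^2/2\big).\tag{3}$$

Since $h\le0$, the offline solution satisfies

$$u_s(x_s^*)\le\psi_s(p_s^-)+p_s^-x_s^*.\tag{4}$$

*Request prices versus playback prices.* Let $\Phi(W)$ be the maximum in Lemma 1(b). When $s$ is added or removed, evaluate the old objective at the new maximizer. This shows that adding $s$ raises $\Phi$ by at most $\psi_s(p_s^+)$, and removing $s$ lowers it by at least $\psi_s(p_s^-)$. The set $W$ starts and ends empty, so

$$\sum_s\psi_s(p_s^-)\le\sum_s\psi_s(p_s^+).\tag{5}$$

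Thus the delay between request and playback costs nothing at this step, however long it is.

*Offline bits.* The price changes at $2S_i$ events, by at most $\sigma$ each time. An offline bit of segment $s$ is sent in a slot $t\in[s-B,s]$. For this slot, $|p_s^--\pi_t|$ is at most $\sigma$ times the number of events in slots $s-B,\dots,s$. Each event is counted for at most $B+1$ segments, and prices are nonnegative. Therefore

$$\sum_sp_s^-x_s^*\le\sum_t\pi_tr_t^*+2S_i\sigma(B+1)f_{\max}.\tag{6}$$

*Online bits.* Give each allocated bit the price in force when it is used or discarded.

- Replacing $\pi_t$ by these prices changes $\sum_t\pi_tr_t$ by at most $2S_i\sigma r_{\max}$, since an event affects only the bits of its own slot.
- Replacing the price of each bit of segment $s$ by $p_s^+$ changes the sum by at most $2S_i\sigma f_{\max}$, since downloads do not overlap.
- A bit is discarded only at price zero or after the last request. That request occurs later than slot $S_i-H$.

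It follows that

$$\sum_t\pi_tr_t\le\sum_sp_s^+x_s+2S_i\sigma(r_{\max}+f_{\max})+\bar Pr_{\max}(H+1).\tag{7}$$

The allocation rule gives $\sum_i\pi_{i,t}r^*_{i,t}\le\sum_i\pi_{i,t}r_{i,t}$ in every slot. Summing (3)–(7) over clients completes the proof. ∎

*Proof of Theorems 1(b) and 2(a).* With the parameters of Theorem 1(b) and $L$ large,

$$(1+\delta)\bar P/\alpha=(1+1/L)\big[(1+L^{-2})(L-5\ln L)+\ln\theta\big]\le L-4\ln L.$$

Hence $T(\bar P)\ge Bf_{\min}L^2$. This gives (1) and $B\sigma=O(L^{-2})$. Also $(H+1)/S=O(L^{-2})$ and $\beta C=PC/L+O(L^{-2}\ln L)$. Now apply Lemmas 2 and 3.

With the parameters of Theorem 2(a), $T(\bar P)=Hf_{\min}e^{-2P/\kappa}$. So (1) holds and $\sigma=2\kappa\theta e^{2P/\kappa}/H$. The same lemmas apply. ∎

### B. The converse

All our lower bounds use one client. Let $d=\lfloor B/\theta\rfloor$, so that $d\ge1$ and $d\ge B/(2\theta)$. Given sizes $x_s^*\in\{f_{\min},f_{\max}\}$, let the allocation in slot $t$ be

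$$r_t=x^*_{t-d},\qquad\text{where }x_s^*=f_{\max}\text{ for }s\le0.\tag{8}$$

The sizes $x^*$ are feasible with buffer $B$. Indeed,

$$\sum_{s=1}^t(r_s-x_s^*)=\sum_{s=t-d+1}^t(f_{\max}-x_s^*)\in[0,Bf_{\min}],$$

so downloading without pause meets every deadline and stays at most $B$ segments ahead.

A segment *of value* $v\in[0,P]$ has ladder $\{f_{\min},f_{\max}\}$ and utility $v(x-f_{\min})$. On such a segment the scheme loses $v(x_s^*-x_s)$ relative to $x^*$.

Against a deterministic scheme we build the instance in *rounds*. A round starts when the scheme has requested $n<S$ segments and $x_1^*,\dots,x_n^*$ are fixed. By (8), allocations are then fixed through slot $n+d$. The round also has a *credit* $Z$. Initially $n=0$ and $Z=df_{\max}$.

Run the scheme to the end of slot $n+d$, or of the session. Suppose it requests $\ell$ more segments, of which $\Delta$ bits are still outstanding at that time. Only now do we fix $x^*$ on these segments. The next credit is

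$$Z'=\sum_{s=n+1}^{n+\ell}x_s^*-\Delta.$$

**Lemma 4.** Let $Z_{\max}=2KBf_{\max}$. Whichever sizes are fixed in a round:

(a) $0<Z'\le Z_{\max}$, and $Z'\ge df_{\min}$ unless the round is the last;

(b) $\sum_{s=n+1}^{n+\ell}(x_s^*-x_s)\ge Z'-Z$;

(c) $Z'/f_{\max}\le\ell\le2Z/f_{\min}$.

*Proof.* Every choice of sizes extends to an instance, on which the scheme is feasible. Thus $1\le\ell\le\min(R+d,S)\le2KB$, which gives $Z'\le\ell f_{\max}\le Z_{\max}$.

If $\ell<d$, the round is the last and $\Delta=0$. Otherwise the outstanding bits arrive in slots $n+d+1,\dots,n+\ell$. Then $\Delta\le\sum_{s=n+1}^{n+\ell-d}x_s^*$, so $Z'\ge df_{\min}$. This proves (a).

The credit $Z$ is the allocation in the slots of the round, minus the bits outstanding at its start. So at most $Z$ bits of the new segments arrive during the round. This gives $\sum x_s-\Delta\le Z$, which is (b). All new segments but the last are complete, so $(\ell-1)f_{\min}\le Z$. Since $Z\ge f_{\min}$, (c) follows. ∎

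*Proof of Theorem 1(a).* Let $\tau=P/\ln(4\theta^2K)$ and

$$V(z)=\tau z\big(1+\ln(Z_{\max}/z)\big).$$

Give every segment requested in a round the value $V'(Z)=\tau\ln(Z_{\max}/Z)$. This lies in $[0,P]$ because $1\le Z_{\max}/Z\le4\theta^2K$. By Lemma 4(b), the loss in the round is at least

$$V'(Z)(Z'-Z)=V(Z')-V(Z)+\tau D(Z',Z),$$

where $D(z',z)=z'\ln(z'/z)-z'+z\ge0$.

We give all $\ell$ segments a common size $x^*$, so that $Z'=\ell x^*-\Delta$. Consider

$$x\longmapsto D(\ell x-\Delta,Z)-\ell h(x),\qquad x\in[f_{\min},f_{\max}].$$

This function is well defined by Lemma 4(a). Its second derivative is $\ell^2/(\ell x-\Delta)-\ell/x\ge0$, so it is largest at an endpoint, where $h=0$. At the minimizer of $h$ it is at least $\ell C$. Hence one of the two choices of $x^*$ gives $D(Z',Z)\ge\ell C$, and we make that choice.

Now sum over rounds. Since $V\ge0$ on $(0,Z_{\max}]$, the total loss is at least

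$$\tau CS-V(df_{\max})\ge\tau CS-2Pf_{\min}B.$$

The scheme is deterministic and online, so it behaves in the same way on the completed instance. ∎

*Proof of Theorem 2(b).* Repeat this proof with $P-\kappa\ln\theta$ in place of $P$, ladders $[f_{\min},f_{\max}]$, and utilities $v(x-f_{\min})-\kappa h(x)$. These are $\kappa$-curved and satisfy QR.2. The loss on a segment is at least $v(x_s^*-x_s)-\kappa C$. ∎

### C. Proof of Theorem 3

Values can no longer depend on the credit. Instead, we write into the video a run of segments suited to every possible credit. Take $S\ge R$.

*The values.* Let $\xi=(1-1/\theta)/32$, and fix the least positive integer $m$ with $2^{1/m}\le1+\xi/2$. Let $J$ be the set of integers $j$ for which $[2^jf_{\min},2^{j+1}f_{\min})$ meets $[df_{\min},Z_{\max}]$. Then $|J|=O(\ln K)$.

A *type* is an integer $k=jm+\rho$ with $j\in J$ and $0\le\rho<m$. Put $z_k=2^{k/m}f_{\min}$. Let the values $v_k$ decrease from $P$ in steps of $P/(m|J|)$. Let $V$ be continuous with slope $v_k$ on $[z_k,z_{k+1}]$.

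If $z\in[z_k,z_{k+1})$, both ends of this interval are within $\xi z/2$ of $z$. So for $z'\in[df_{\min},Z_{\max}]$ with $|z'-z|\ge\xi z$,

$$v_k(z'-z)\ge V(z')-V(z)+\frac{P\xi z}{2m|J|}.\tag{9}$$

*The video.* Choose $\mu$ with $2|J|\le2^\mu<4|J|$. Say that segment $s$ is *marked* at $j\in J$ if $\lfloor s/2^j\rfloor\equiv2^{\mu-1}\pmod{2^\mu}$. If $j$ is its least mark, give it the type $k=jm+(\lfloor s/2^{j+\mu}\rfloor\bmod m)$ and the value $v_k$. Unmarked segments have value $0$. This video is periodic and has the following property.

> (∗) For each type $k=jm+\rho$, any $(m2^\mu+1)2^j$ consecutive segments contain a run of $2^j$ segments, at least half of which have type $k$.

To see this, take a run on which $\lfloor s/2^j\rfloor\equiv\rho2^\mu+2^{\mu-1}\pmod{m2^\mu}$. The binary digits $j,\dots,j+\mu-2$ of $s$ vanish there, which excludes marks at $j'$ with $j-\mu<j'<j$. Each $j'\le j-\mu$ marks a fraction $2^{-\mu}$ of the run, and $|J|2^{-\mu}\le1/2$.

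*The trace.* Group the rounds into phases. Suppose a phase starts with credit $z\in[z_k,z_{k+1})$, where $k=jm+\rho$, so that $2^j\le z/f_{\min}<2^{j+1}$. In each of its rounds, set:

- $x_s^*=f_{\max}$ on segments of value above $v_k$;
- $x_s^*=f_{\min}$ on segments of value below $v_k$;
- a common size, chosen to maximize $|Z'-z|$, on segments of type $k$.

The phase ends as soon as $|Z'-z|\ge\xi z$. Every segment in it loses at least $v_k(x_s^*-x_s)$. By Lemma 4(b), the phase loses at least $v_k(z'-z)$, where $z'$ is its final credit.

Consider a round that does not end the phase. By Lemma 4(c) it has at least $z/(2f_{\max})\ge2^j/(2\theta)$ segments. Its number of segments of type $k$ is less than

$$\frac{2\xi z}{f_{\max}-f_{\min}}=\frac{z}{16f_{\max}}<\frac{2^j}{8\theta}.$$

A run of $2^j$ segments covered by such rounds meets at most $2\theta+2\le4\theta$ of them. Fewer than half of its segments then have type $k$. By (∗), these rounds cover fewer than $(m2^\mu+1)2^j$ segments in all. The final round of the phase has at most $4z/f_{\min}$ segments.

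A phase therefore has $O(|J|z)$ segments. By (9), each phase but the last loses at least its increment of $V$, plus $c/|J|^2$ per segment. The last phase and the boundary values of $V$ contribute $O(R|J|)$ in absolute value. The total loss is at least $cS/\ln^2K-O(R\ln K)$. ∎

### D. Proof of Theorem 4(a)

Each client picks a buffer scale at random. Its loss at one scale will be paid for by the gain available at the next.

Choose units with $P=r_{\max}=1$. Put the size $1$ in every ladder, with utility $\max u_s$. Requesting it means downloading a best representation and then discarding allocation until one unit has been spent. Let $\Psi_s(p)=\max_x\{u_s(x)-px\}$, and let $\hat x_s(p)$ be the smallest maximizer. It equals $1$ for $p<0$ and $a_s$ for $p>1$.

For small $\varepsilon>0$, define $\nu$ and $\Lambda$ by $(5/f_{\min})^\nu=3/2$ and $\varepsilon\sinh\Lambda=2$. Put

$$M=e^{2\Lambda/\nu}/\varepsilon,\qquad n=\lceil\log_{3/2}(1/\varepsilon)\rceil,\qquad b_j=BM^j/\varepsilon\quad(0\le j\le n).$$

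Since $M=\varepsilon^{-O(1)}$, we can take $\varepsilon=e^{-c\sqrt{\ln K}}$ and have $b_n\le\min(R,S)$.

*Virtual prices.* For each $j$, a client sets $p_1^j=1$ and computes

$$x_t^j=\hat x_t(p_t^j),\qquad p_{t+1}^j=p_t^j+(x_t^j-r_t)/b_j.$$

The controller maximizes $\sum_ip^0_{i,t}r_i$. None of these quantities is random. By C.2 the prices stay in $[-\varepsilon,1+\varepsilon]$, so the partial sums of $x_t^j-r_t$ are at most $2b_j$ in absolute value. Let

$$D_j=\sum_t\big[\Psi_t(p_t^j)+p_t^jr_t\big].$$

The price $p^0$ is at least $-\varepsilon$ and moves by at most $\varepsilon$ in $B$ slots. Charging offline bits to the slots in which they are sent, as in (4) and (6), and using the allocation rule, we get

$$\mathrm{OPT}(B)\le\sum_i\big(D_{i,0}+2\varepsilon S_i\big).\tag{10}$$

Telescoping $(p_t^j)^2$ also gives

$$\sum_tu_t(x_t^j)=D_j+\sum_tp_t^j(x_t^j-r_t)\ge D_j-\frac{b_j}2-\frac{S_i}{2b_j}.\tag{11}$$

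*Actual requests.* The client draws one index $j<n$, giving each $j$ probability at least $\frac13(\frac23)^j$. Let $Q=\varepsilon b_{j+1}$ and

$$F(z)=\varepsilon\sinh\big(\Lambda-\nu\ln(z/b_j)\big),\qquad b_j\le z\le Q.$$

Extend $F$ by $2$ on the left and by $-2$ on the right. The client requests each segment as soon as it can. If it requests $s$ in slot $t$, with *lead* $\ell=s-t$, it chooses

$$x_s=\hat x_s\big(p_t^{j+1}+F(\ell)\big).$$

Leads of at most $b_j$ give the base size, and $b_jf_{\min}\ge1$. So there are no stalls, as in Lemma 2. Leads of at least $Q$ give size $1$, which puts the next request in a later slot. Thus $\ell\le Q+1\le R$.

*Comparison with the virtual sizes.* Let $E_s=\sum_{k\le s}(x_k^j-x_k)$. Since the client never pauses,

$$\ell f_{\min}-1\le\sum_{k\le s}(r_k-x_k)\le\ell+1.$$

So for $z$ between $E_{s-1}$ and $E_s$, the numbers $\max(z,b_j)$ and $\max(\ell,b_j)$ are within a factor $5/f_{\min}$ of each other. The inequality $|\sinh(a+\eta)-\sinh a|\le(e^{|\eta|}-1)\cosh a$ then gives

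$$|F(z)-F(\ell)|\le(|F(\ell)|+\varepsilon)/2.$$

Put $V(z)=\int_0^zF$ and $I_s=F(\ell)(E_s-E_{s-1})$. It follows that

$$V(E_s)-V(E_{s-1})\ge I_s-|I_s|/2-\varepsilon/2.\tag{12}$$

Define $\lambda_s(x)=\Psi_s(p_s^{j+1})-u_s(x)+p_s^{j+1}x\ge0$. Since $|p_t^{j+1}-p_s^{j+1}|\le2\varepsilon$, the choice of $x_s$ gives

$$\lambda_s(x_s)-\lambda_s(x_s^j)\le I_s+2\varepsilon.$$

Use this inequality as it stands when $I_s\ge0$, and multiplied by $3$ when $I_s<0$. In both cases, (12) and $\lambda_s\ge0$ yield

$$\lambda_s(x_s)-3\lambda_s(x_s^j)\le2\big[V(E_s)-V(E_{s-1})\big]+7\varepsilon.\tag{13}$$

The partial sums of $x_s-r_s$ and $x_s^j-r_s$ are $O(Q)$. The price $p^{j+1}$ moves by at most $\varepsilon/Q$ per slot, and $b_j\le Q\le\varepsilon S_i$. Let $U_j$ be the client's utility when it draws $j$. Summation by parts and (11) give

$$\sum_s\lambda_s(x_s)=D_{j+1}-U_j+O(\varepsilon S_i),\qquad\sum_s\lambda_s(x_s^j)\le D_{j+1}-D_j+O(\varepsilon S_i).$$

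Summing (13), and using $|V(E_{S_i})|=O(Q)$, we obtain

$$U_j\ge3D_j-2D_{j+1}-O(\varepsilon S_i).$$

Since $U_j\ge0$, we may bound the expected utility below using the weights $\frac13(\frac23)^j$. The sum telescopes to $D_0-(\frac23)^nD_n-O(\varepsilon S_i)$. As $D_n=O(S_i)$, the claim follows from (10). ∎

### E. Proof of Theorem 4(b)

We use (8) and build the instance in blocks, looking only at the distribution of the scheme's behavior. Take $S\ge R$, and choose units with $f_{\min}=1$.

Suppose the first $n$ values and sizes are fixed. Let $Z$ be the random amount of allocation, in slots up to $n+d$, that follows the completion of segment $n$. For $n=0$ this is $df_{\max}$. Then $d\le Z\le3\theta R$. Put $z=\mathbb EZ$.

Let $G_\ell$ be the sure event if $\ell\le d$, and the event $\{Z\ge2\theta\ell\}$ otherwise. Choose $\ell\le2R$ to maximize $\ell\,\mathbb P(G_\ell)^2$, and write $w=\mathbb P(G_\ell)$. Then $\ell w^2\ge d$, and

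$$z\le2\theta\Big(1+\sum_{k\le2R}\mathbb P(G_k)\Big)=O\big(\sqrt{\ell w^2R}\big).$$

Together with Markov's inequality, these give

$$\ell w^2\ge c(B+z^2/R),\qquad w\ge c/\sqrt K,\qquad\ell w=O(z).\tag{14}$$

Let $V'(z)=P-\frac P4\arctan(z/\sqrt{BR})$. Then $P/2\le V'\le P$ and

$$-V''(z)=\frac{P}{4\sqrt K\,(B+z^2/R)}.$$

Give the next $\ell$ segments the value $V'(z)$ and a common size $x^*$. Let $X$ be the total size the scheme chooses for them. Let $\omega$ be the allocation it discards between completing segments $n$ and $n+\ell$. The next mean credit is $z'=z+\mathbb E(\ell x^*-X-\omega)$.

On $G_\ell$, either all $\ell$ requests are made by slot $n+d$, so that $X$ does not depend on $x^*$, or $\omega\ge\theta\ell$. Hence one choice of $x^*$ gives

$$\mathbb E|\ell x^*-X|+\mathbb E\omega\ge(\theta-1)\ell w/2.$$

For that choice $\ell x^*-X$ has a constant sign, so $|z'-z|+2\mathbb E\omega\ge c\ell w$.

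The expected loss in the block is $V'(z)(z'-z+\mathbb E\omega)$. It exceeds $V(z')-V(z)$ by at least $c\ell/\sqrt K$ in each of the two possible cases:

- If $\mathbb E\omega\ge c\ell w$, this follows from concavity, $V'\ge P/2$ and (14).
- If $|z'-z|\ge c\ell w$, then, since $\ell w=O(z)$, the excess is at least $c|V''(z)|(\ell w)^2$. Again (14) applies.

Stop when fewer than $2R$ segments remain, and give those the value $0$. The expected total loss is at least $cS/\sqrt K-O(R)$. ∎

## VII. Conclusions

For deterministic, in-order, stall-free delivery with additive utilities, the worst-case cost of not knowing the future is $(PC+o(1))/\ln K$ per segment, and REBA attains it. The rate is logarithmic because a playback buffer stores decisions as well as bits.

Two gaps remain. With the video known in advance, we have placed the deterministic regret only between orders $1/\ln^2K$ and $1/\ln K$. For randomized schemes, we do not know whether a polynomial buffer suffices. Our results are worst-case guarantees, and we have not evaluated REBA on measured traces.

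## References

[1] V. Joseph and G. de Veciana, "NOVA: QoE-driven optimization of DASH-based video delivery in networks," arXiv:1307.7210, 2013.

[2] K. Spiteri, R. Urgaonkar and R. K. Sitaraman, "BOLA: Near-optimal bitrate adaptation for online videos," arXiv:1601.06748, 2016.

[3] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[4] D. Bethanabhotla, G. Caire and M. J. Neely, "Adaptive video streaming for wireless networks with multiple users and helpers," arXiv:1304.8083, 2013.

[5] Q. Liang and E. Modiano, "Network utility maximization in adversarial environments," arXiv:1712.08672, 2017.

[6] J. Anunrojwong, A. Kumar and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

[7] T. Karagkioules, G. S. Paschos, N. Liakopoulos, A. Fiandrotti, D. Tsilimantos and M. Cagnazzo, "Optimizing adaptive video streaming in mobile networks via online learning," arXiv:1905.11705, 2019.

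[8] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[9] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[10] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, vol. 5, 2013.

[11] Yu. M. Kabanov, "The capacity of a channel of the Poisson type," *Theory Probab. Appl.*, vol. 23, 1978.

[12] M. H. A. Davis, "Capacity and cutoff rate for Poisson-type channels," *IEEE Trans. Inf. Theory*, vol. 26, 1980.
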